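# The Size of a Maximum Matching in Planar Random δ-Disc Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ and $B$ be sets of $n$ and $n-k$ independent uniform points in the unit square, where $0\le k\le n/2$. Join points of $A$ and $B$ that are within distance $\delta$, and let $d=\pi n\delta^2$. We show that a matching saturating $B$ first appears at
$$d\sim\Big(\kappa^{-1}\ln\min\{n/k,\sqrt n\}+(\ln n)^{2/3}\Big)^{3/2}.$$
Here $\kappa$ is determined by a recent limit theorem of Cheng, Otto, Palmieri and Wachtel for $k=0$, which our proofs use. When $d\to\infty$ but stays a constant factor below this threshold, we determine the fraction of $B$ left free by a maximum matching. It is $\exp(-(\kappa+o(1))d^{2/3})$ if $\ln(n/k)$ exceeds $\kappa d^{2/3}$ by a constant factor, and in particular if $k=0$. It is $\exp(-(1+o(1))(d^{2/3}-\kappa^{-1}\ln(n/k))^{3/2})$ if $\ln(n/k)$ is smaller than $\kappa d^{2/3}$ by a constant factor. For $k=0$, we also obtain the exact upper-tail large deviation rate of the bottleneck distance.

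## 1 Introduction

Maximum cardinality matching in a δ-disc graph is the basic step in computing the bottleneck, ∞-Wasserstein and Lévy-Prokhorov distances. We study the size of this matching on random inputs.

Draw sets $A$ and $B$ of $n$ and $n-k$ points independently and uniformly from the unit square, where $0\le k\le n/2$. The *δ-disc graph* joins a point of $A$ to a point of $B$ if their Euclidean distance is at most $\delta$. Away from the boundary, a point of $B$ has expected degree $d=\pi n\delta^2$. Let $u$ be the number of points of $B$ left free by a maximum matching. The *bottleneck distance* $\delta^*$ is the smallest $\delta$ for which $u=0$. *With high probability* means with probability tending to 1 as $n\to\infty$.

**Bottleneck distance of random points:** For $k=0$, Leighton and Shor [9] showed that $\delta^*=\Theta(n^{-1/2}\ln^{3/4}n)$. A sufficiently large multiple of this value is exceeded with probability $\exp(-\Omega(\ln^{3/2}n))$; see also [12]. Lahn, Raghvendra and Ye [8] used these bounds to analyze a search for $\delta^*$ that computes maximum matchings at radii on both sides of $\delta^*$. Recently, Cheng, Otto, Palmieri and Wachtel [3], building on [11], proved that the leading constant exists. In our notation, there is a $\kappa\in(0,\infty)$ such that, for $k=0$,
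$$\pi n(\mathbb E\delta^*)^2\sim d_0:=\Big(\frac{\ln n}{2\kappa}\Big)^{3/2}.$$

**Size of a maximum matching:** In an Erdős-Rényi graph of large average degree $d$, the fraction of free vertices is $e^{-(1+o(1))d}$ [6], the same as the fraction of isolated vertices. In the plane, fluctuations of the point density at all scales also obstruct matchings. We determine how the two obstructions combine. Put $t=\ln(n/k)$, with $t=\infty$ if $k=0$, and
$$d_c=\Big(\kappa^{-1}\min\{t,\tfrac12\ln n\}+(\ln n)^{2/3}\Big)^{3/2}.$$

Our contributions are the following, where $\eta>0$ is any fixed constant.

- Let $d\to\infty$, arbitrarily slowly, with $d\le(1-\eta)d_c$. With high probability (Theorem 1),
$$\ln\frac nu\sim\begin{cases}\kappa d^{2/3}&\text{if } t\ge(1+\eta)\kappa d^{2/3},\\ (d^{2/3}-t/\kappa)^{3/2}&\text{if } t\le(1-\eta)\kappa d^{2/3}.\end{cases}$$

- For all $0\le k\le n/2$, with high probability $\pi n(\delta^*)^2\sim d_c$ (Theorem 2). So the threshold agrees to first order with the isolated-vertex threshold $d\sim\ln n$ exactly when $k=n\exp(-o(\ln^{2/3}n))$.

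- For $k=0$ and fixed $x>1$, the bottleneck distance exceeds $x$ times its mean with probability $\exp(-(\frac14+o(1))(x^{4/3}-1)^{3/2}d_0)$ (Theorem 3).

- For $k=0$, the Lévy-Prokhorov distance agrees with $\delta^*$ to first order. For $k\ge n^{1/2+\eta}$ and $d\ge(1+\eta)d_c$, the Hopcroft-Karp (HK) algorithm [5] executes $\tilde O(n/k)$ phases. Both statements hold with high probability (Section 3.3).

All of these follow from one law. Rescale so that $A$ has unit density and the discs have radius $r$. Then the fluctuations at scales below $s$ act on larger scales as if the radius had been reduced to an *effective radius* $\sigma(s)$, where $\sigma(s)^{4/3}$ decreases linearly in $\ln s$. As long as $\sigma(s)>0$, Hall's condition fails inside a square of side $s$ with probability $\exp(-\pi\sigma(s)^2+o(r^2))$. This is the probability that a vertex is isolated at the effective radius.

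**Related work:** The reduction from matchings to the discrepancy of regions bounded by curves is due to Leighton and Shor [9]. Our coupling with white noise follows [3]. The upper bound on $u$ for $k=0$ is essentially what one gets by applying [3] in small boxes. The exponent $2/3$ corresponds to the correlation length found by Ding and Wirth [4] for the random field Ising model. For that model, a surface tension that decreases with the scale was proposed heuristically by Binder [1]. Our main new steps are the exact law for the effective radius (Lemma 4) and the matching probability bounds derived from it (Lemmas 5 and 6).

## 2 Hall violators and the effective radius

Section 2.1 fixes notation, and Section 2.2 relates Hall's condition to curves in white noise. Section 2.3 computes the effective radius. Section 2.4 estimates the probability that Hall's condition fails in a given square.

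### 2.1 Preliminaries

We rescale the unit square to $\Lambda=[0,L]^2$, where $L=\sqrt n$. The radius becomes $r=\delta L$, and $d=\pi r^2$. We use one result on random matchings.

**Fact 1** ([3, Theorems 1 and 3], [11]). *There is a constant $\mu\in(0,\infty)$ such that the expected bottleneck distance between two independent sets of $L^2$ uniform points in $\Lambda$ is $(1+o(1))(\mu\ln L)^{3/4}$.*

Thus $\kappa=1/(\mu\pi^{2/3})$. Define
$$\sigma(s)=(r^{4/3}-\mu\ln s)_+^{3/4},\qquad \xi=\exp(r^{4/3}/\mu)=\exp(\kappa d^{2/3}).$$
Then $\pi\sigma(s)^2=(d^{2/3}-\kappa^{-1}\ln s)_+^{3/2}$, and $\sigma$ vanishes at $s=\xi$.

Throughout, $r\to\infty$, $\ell=r^{0.7}$ and $h=r^{1.5}$. The letter $c$ denotes positive constants, which may depend on fixed parameters such as $\eta$. A length is *admissible* if it lies between 1 and $\exp(O(r^{4/3}))$. An event is *typical* if it fails with probability $\exp(-\Omega(r^{1.4}))$. An intersection of $\exp(O(r^{4/3}))$ uniformly typical events is typical.

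For $X\subseteq B$ with neighborhood $\mathcal N(X)$, the *excess* of $X$ is $|X|-|\mathcal N(X)|$. By Hall's theorem, $u$ is the largest excess. We write $S^r$ for the closed $r$-neighborhood of a set $S$, and treat $A$ and $B$ as counting measures.

**Paths:** All paths are oriented and polygonal, and lie in a fixed square of admissible side. A path $\gamma$ of length $|\gamma|$ with $m$ edges has *weight* $\|\gamma\|_\rho=|\gamma|+\rho m$. We abbreviate $\|\gamma\|=\|\gamma\|_1$.

Let $W$ be planar white noise with variance 2 per unit area. Let $w_\gamma$ be the winding number function of $\gamma$, closed by the chord between its ends, and put $W(\gamma)=W(w_\gamma)$. The planar Sobolev inequality $\sqrt{4\pi}\|w\|_2\le\|\nabla w\|_1$ gives $\operatorname{Var}W(\gamma)\le|\gamma|^2$. If $\gamma$ is cut into consecutive pieces $\gamma_i$ and $\bar\gamma$ is the path formed by their chords, then
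$$W(\gamma)=W(\bar\gamma)+\sum_iW(\gamma_i).\tag{1}$$

*Loop erasure* splits a path in general position into simple closed paths, together with one simple arc if the path is open. Each erasure creates at most two new edges and removes a loop with at least three. So there are at most $m$ erasures, and the total $\|\cdot\|_h$-weight of the parts is at most $\|\gamma\|_{3h}$. General position can always be arranged by an arbitrarily small perturbation.

**Windows and cuts:** A *window* is an axis-parallel square $Q\subseteq\Lambda$ of admissible side $s\ge r^{10}$. A side of $Q$ is *outer* if it lies on $\partial\Lambda$. Set $\beta=1$, $1/2$ or $1/4$ according as $Q$ has no outer side, one, or more than one.

A *cut* of $Q$ is a path in $Q$ that is closed or has both ends on outer sides. Define the function $v_\gamma$ on $Q$ by closing the cut along the outer sides and taking the winding number. If $Q=\Lambda$, also subtract the mean. Then
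$$\sqrt{4\pi\beta}\,\|v_\gamma\|_2\le|\gamma|.\tag{2}$$
For $Q\ne\Lambda$, this is the Sobolev inequality after reflection in the outer sides. For $Q=\Lambda$, it suffices to treat simple cuts. The reflection argument applies unless the cut joins opposite sides, and in that case $|\gamma|\ge L\ge2\|v_\gamma\|_2$.

**Gaussian estimates:** We use Borell's inequality [2]. Let $Y$ be an almost surely finite supremum of a separable Gaussian family with arbitrary means and variances at most 1. Then
$$\Pr[Y\ge\operatorname{med}Y+x]\le e^{-x^2/2},\qquad \Pr[|Y-\mathbb EY|\ge x]\le2e^{-x^2/2}.$$
By Dudley's entropy bound, $W$ has a continuous version on the triangles of a unit square, with finite expected supremum. A fan triangulation then shows that
$$\lambda(s)=\mathbb E\sup\{W(\gamma)/\|\gamma\|:\ \gamma\text{ a closed path in }[0,s]^2\}$$
is finite. It is nondecreasing in $s$. For given admissible $s\ge\rho$, the following statements hold typically.

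- **(P1)** Every triangle $T$ has $|W(T)|\le\ell(1+\operatorname{diam}T)$.
- **(P2)** Every closed path of diameter at most $s$ has $W(\gamma)\le(\lambda(2s/\rho)+\ell)\|\gamma\|_\rho$.
- **(P3)** A given square of side $s$ contains a closed path with $W(\gamma)\ge(\lambda(s/\rho)-\ell)\|\gamma\|_\rho$.
- **(P4)** Every cut of a given window has $|W(v_\gamma)-W(\gamma)|=O(\ell)\|\gamma\|$.

The first three follow from scale invariance, Borell's inequality and a union bound over covering squares. For (P4), the function $v_\gamma-w_\gamma$ is the signed indicator of a polygon with at most four vertices and diameter $O(|\gamma|)$. If $Q=\Lambda$, there is also a constant term of size $O(|\gamma|/L)$. Now apply (P1).

### 2.2 From matchings to curves

For the rest of Section 2, $A$ and $B$ are independent Poisson processes in $\Lambda$ of intensities $1$ and $1-\varepsilon$, where $0\le\varepsilon\le r^{-10}$. Put $\tilde B=B/(1-\varepsilon)$ and $\nu=\tilde B-A$. A set $X\subseteq B$ is *inside* a window $Q$ if $X^r\cap\Lambda\subseteq Q$. The window is *bad* if some $X$ inside it has $\tilde B(X)>A(X^r)$. For $Q=\Lambda$ to be bad, we also require $\nu(\Lambda)=0$.

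Given a window $Q$, the points can be coupled with $W$ so that the next two lemmas hold. The proofs are in Sections A and B.

**Lemma 1.** *Let $\varepsilon=0$. Typically, every region $S\subseteq Q$ whose boundary relative to $Q$ is a simple cut $\gamma$ satisfies*
$$B(S)-A(S^r\cap Q)\ge W(S)-(1+o(1))r\|\gamma\|_h.$$
*The same holds with $A$ and $B$ exchanged and $W$ replaced by $-W$.*

**Lemma 2.** *Outside an event of probability $\exp(-(1-o(1))\beta\pi r^2)$, if $Q$ is bad, then it has a simple cut with $W(v_\gamma)\ge(1-o(1))r\|\gamma\|$.*

These lemmas translate Fact 1 into a statement about $\lambda$.

**Lemma 3.** *$\lambda(s)\sim(\mu\ln s)^{3/4}$ as $s\to\infty$.*

*Proof.* Take $L$ integral, $Q=\Lambda$ and $\varepsilon=0$. The event $E=\{|A|=|B|=n\}$ has probability $\Theta(1/n)$. For $r=\Theta(\ln^{3/4}L)$, typical events therefore remain typical given $E$.

Let $r=(1+\eta)(\mu\ln L)^{3/4}$, and suppose that $\lambda(L/3h)\ge(1+\eta)r$ for infinitely many $L$. By (P3) and loop erasure, typically some simple closed path has $W(\gamma)\ge(1+\eta/2)r\|\gamma\|_h$. By Lemma 1, Hall's condition then fails for $A$ or for $B$. So, given $E$, the bottleneck distance exceeds $r$ with high probability. This contradicts Fact 1, and the upper bound on $\lambda$ follows by monotonicity.

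Now let $r=(1-\eta)(\mu\ln L)^{3/4}$. The bottleneck distance is at most $2L$, so by Fact 1 it exceeds $r$ with probability at least $1/L$ given $E$. Thus $\Lambda$ is bad with probability $\Omega(n^{-3/2})$. By Lemma 2 and (P4), with probability $\Omega(n^{-3/2})$ some path in $\Lambda$ has $W(\gamma)\ge(1-o(1))r\|\gamma\|$. Fix such an outcome on which the typical events used below also hold.

By (P2) and the upper bound just proved, $\|\gamma\|\ge r$. By (P1), we can extend $\gamma$ to have ends $x,y\in\mathbb Z^2$ while keeping $W(\gamma)\ge(1-o(1))r\|\gamma\|$. Let $Z(x,y)$ be the supremum of $W(\gamma)/\|\gamma\|$ over paths in $\Lambda$ from $x$ to $y$. The symmetry $W\mapsto-W$ shows that $Z(x,y)$ and $Z(y,x)$ have the same law. So typically they differ by at most $2\ell$ for all lattice pairs. Concatenating paths in the two directions gives a closed path of ratio at least $(1-o(1))r$. Typically every such ratio is at most $\lambda(L)+\ell$, so $\lambda(L)\ge(1-o(1))r$. ∎

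From now on, $\lambda(s)=(\mu\ln s)^{3/4}+o(r)$ for admissible $s$. Multiplying $s$ by $r^{O(1)}$ changes $\lambda(s)$ and $\sigma(s)$ by $o(r)$.

### 2.3 The effective radius

For points $x,y$ at distance $a$ and a number $z>0$, let
$$F_z(x,y)=\sup_\gamma\frac{W(\gamma)+za}{\|\gamma\|},$$
where $\gamma$ runs from $x$ to $y$ within the closed disc of radius $a$ about $x$. Thus $F_z(x,y)\le r$ says that every such path has cost $r\|\gamma\|-W(\gamma)\ge za$. The next lemma shows that the critical value of $z$ is $\sigma(a)$.

**Lemma 4.** *Fix $\eta>0$. Let $\eta r\le z\le2r$, and let $a\ge r$ be admissible. Typically, all pairs $x,y$ at distance $a$ satisfy*
$$F_z(x,y)=(z^{4/3}+\mu\ln a)^{3/4}+o(r).$$

*Proof.* The mean $\zeta$ of $F_z(x,y)$ does not depend on the pair. By (P1), moving every vertex of $\gamma$ by at most 1 changes $W(\gamma)$ by $O(\ell)\|\gamma\|$, since each edge and the chord sweep out two triangles. Apply Borell's inequality on a net of rigid motions. This shows that typically $F_z(x,y)=\zeta+O(\ell)$ for all pairs. It remains to compute $\zeta$. Fix $\theta\in(0,\eta/2)$.

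*Upper bound.* Choose $K$ with $(\mu\ln K)^{3/4}=z+\theta r$. By (P3), a square of side $2aK$ contains a closed path $\gamma'$ with $W(\gamma')\ge(z+\theta r/2)\|\gamma'\|_{2a}$. Replace each edge $e$ by $\lfloor|e|/a\rfloor$ collinear edges of length $a$, followed by two edges of length $a$ that span the remainder. The resulting path $\bar\gamma$ has $N$ edges, where $Na\le\|\gamma'\|_{2a}$. By (P1), $W$ changes by $O(\ell)\|\gamma'\|_{2a}$, so $W(\bar\gamma)\ge zNa$.

Replace each edge of $\bar\gamma$ by a path $\gamma_i$ with $W(\gamma_i)+za\ge(\zeta-O(\ell))\|\gamma_i\|$. By (1), this gives a closed path of diameter $O(aK)$ with $W(\gamma)\ge(\zeta-O(\ell))\|\gamma\|$. By (P2),
$$\zeta\le(\mu\ln(aK))^{3/4}+o(r)=((z+\theta r)^{4/3}+\mu\ln a)^{3/4}+o(r).$$

*Chopping a path.* Given any path $\gamma$, cut it at the first point at distance $a$ from its start, and repeat from that point. This produces $N\le|\gamma|/a$ full pieces and one remainder, of total weight at most $\|\gamma\|+N$. Let $\bar\gamma$ be the path formed by their $N+1$ chords. Bound each full piece using $F_z$, and the remainder using (P2). Then (1) gives
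$$W(\gamma)\le W(\bar\gamma)-zNa+\big(\max\{\zeta,(\mu\ln a)^{3/4}\}+o(r)\big)\|\gamma\|+O(ra).\tag{3}$$

*Lower bound.* Choose $K$ with $(\mu\ln K)^{3/4}=z-\theta r$, and put $r_1=(\mu\ln(aK))^{3/4}$. Then $r_1\ge(\mu\ln a)^{3/4}+cr$. By (P3), a square of side $aK$ contains a closed path with $W(\gamma)\ge(r_1-o(r))\|\gamma\|$. By (P2), its diameter exceeds $ra$, so terms of size $O(ra)$ are negligible. Applying (P2) to $\bar\gamma$ with $\rho=a/r$ gives $W(\bar\gamma)\le z(N+1)a$. Now (3) yields
$$\zeta\ge r_1-o(r)=((z-\theta r)^{4/3}+\mu\ln a)^{3/4}-o(r).$$
Let $\theta\to0$. ∎

### 2.4 The probability of a violator

For the upper bound, we show that an isoperimetric inequality with the effective radius holds typically. Borell's inequality then turns it into a sharp probability bound.

**Lemma 5.** *A window of side $s$ is bad with probability at most $\exp(-\beta\pi\sigma(s)^2+o(r^2))$.*

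*Proof.* Fix $\eta>0$ and put $z=\sigma(s)-\eta r$. Since $\eta$ will tend to 0, we may assume $z\ge\eta r$. Then $r_1=(z^{4/3}+\mu\ln s)^{3/4}$ is at most $(1-2c)r$ for some $c>0$. Put $r_2=(1-c)r$. We claim that typically every simple cut satisfies
$$W(v_\gamma)\le r_2\|\gamma\|-(1-o(1))\,z\sqrt{4\pi\beta}\,\|v_\gamma\|_2.\tag{4}$$

Let $D$ be the diameter of $\gamma$. If $D\le r^2$, then $W(v_\gamma)\le o(r)\|\gamma\|$ by (P2) and (P4). So (4) follows from (2) and $z\le r_1$.

Otherwise, chop $\gamma$ at a scale $a=\Theta(Dr^{-0.1})$ that is a power of two. Lemma 4 typically holds at all these scales at once. We have $N=\Omega(r^{0.1})$, and hence $a=o(\|\gamma\|)$. A fan triangulation and (P1) give
$$|W(\bar\gamma)|=O(\ell ND)=O(r^{0.8}Na)=o(r)\|\gamma\|.$$
By (3) and (P4),
$$W(v_\gamma)\le r_2\|\gamma\|-zNa.$$

Outside $N+1$ discs of radius $a$, we have $v_\gamma=v_{\bar\gamma}+c_0$ for a constant $c_0$. Because $\gamma$ is simple, $v_\gamma$ takes two values, which differ by 1. If $Q\ne\Lambda$, one of these values is 0 and $c_0=0$. Hence
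$$\|v_\gamma\|_2\le\|v_{\bar\gamma}\|_2+O(\sqrt N a).$$
This also holds for $Q=\Lambda$: use $\|v_\gamma\|_2\le\|v_\gamma-c_1\|_2$, where $c_1$ is the number closest to $c_0$ in the interval spanned by the two values. Applying (2) to $\bar\gamma$ gives $\sqrt{4\pi\beta}\|v_\gamma\|_2\le(1+o(1))Na$, which proves (4).

Consider
$$Y=\sup_{\gamma\text{ simple cut}}\frac{W(v_\gamma)-r_2\|\gamma\|}{\sqrt2\,\|v_\gamma\|_2}.$$
This is a supremum of Gaussian variables of variance 1. By (4), its median is at most $-(1-o(1))z\sqrt{2\pi\beta}$. So $\Pr[Y\ge0]\le\exp(-(1-o(1))\beta\pi z^2)$. Outside the exceptional event of Lemma 2, a bad window has $Y\ge0$. Let $\eta\to0$. ∎

**Lemma 6.** *Let $\varepsilon=0$, and let $Q\ne\Lambda$ be a window of side $s$.*

*(a) If $s=\xi^{1+\eta}$ for a fixed $\eta>0$, then with probability at least $1/3$, some set inside $Q$ has excess at least $\xi$.*

*(b) If $s\le\xi$ and $\beta\in\{1,1/4\}$, then with probability at least $\exp(-\beta\pi\sigma(s)^2-o(r^2))$, some set inside $Q$ has excess at least $\ell s$.*

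*Proof.* (a) Apply (P3) with $\rho=3h$ in the concentric square of side $s/2$, and erase loops. Typically this gives a simple closed path with $W(\gamma)\ge(1+c)r\|\gamma\|_h$. By (P2), its diameter exceeds $\xi$. By the symmetry $W\mapsto-W$, a counterclockwise such path exists with probability at least $1/2-o(1)$. By Lemma 1, the points of $B$ that it encloses have excess at least $\xi$.

(b) Fix a small $\eta>0$, and put $z=\sigma(s)+\eta r$ and $R=s/4$. If $\beta=1$, take the circle of radius $R$ about the center of $Q$. If $\beta=1/4$, take the quarter circle of radius $R$ about the corner of $\Lambda$. Inscribe in it a counterclockwise cut $\bar\gamma$ with $N=\lceil r^{0.1}\rceil$ edges of equal length $a$.

We have $(z^{4/3}+\mu\ln(a/3h))^{3/4}\ge(1+2c)r$. By Lemma 4, rescaled by $3h$, we can typically replace each edge by a path that stays within distance $a$ of its start and satisfies
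$$(1+c)r\|\gamma_i\|_{3h}-W(\gamma_i)\le za.$$
For the quarter circle, leave the first two and last two edges straight, so that the path stays in $\Lambda$. These edges cost $O(ra)=o(rR)$. Also $|W(v_{\bar\gamma})|=O(\ell NR)=o(rR)$ by (P1). The resulting cut satisfies
$$(1+c)r\|\gamma\|_{3h}-W(v_\gamma)\le2\pi\beta Rz+o(rR).$$

Erase loops. Since $s\le\xi$, (P2) shows that every closed part $\gamma'$ has cost $(1+c)r\|\gamma'\|_h-W(\gamma')\ge0$. One of the parts is a simple counterclockwise cut that encloses the disc, or quarter disc, $D_0$ of radius $R-2a$. Its cost is therefore at most $2\pi\beta Rz+o(rR)$. Apply Lemma 1 to the region $S$ that it encloses. Typically $|\nu(D_0)|\le\ell R$. So typically there is a region $S\supseteq D_0$ with $S^r\cap\Lambda\subseteq Q$ and
$$B(S\setminus D_0)-A(S^r\setminus D_0)\ge-2\pi\beta R(z+\eta r).$$

The existence of such a region depends only on the points outside $D_0$. Independently, $\nu(D_0)$ is a difference of Poisson variables with total variance $(2-o(1))\pi\beta R^2$. Since $R\ge r^{10}/4$, Cramér's moderate deviation estimate gives
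$$\Pr[\nu(D_0)\ge2\pi\beta R(z+2\eta r)]=\exp(-(1+o(1))\beta\pi(z+2\eta r)^2).$$
When both events occur, $B\cap S$ has excess at least $2\pi\beta\eta rR\ge\ell s$. Let $\eta\to0$. ∎

## 3 Applications

We return to samples of fixed sizes $n$ and $n-k$. Adding or deleting one point changes $u$ by at most 1. Also, $u$ is nondecreasing in $B$, and nonincreasing in $A$ and in $\delta$. These facts allow comparison with Poisson samples. Changing the mean size of $A$ by a factor $1+o(1)$ rescales $r$ by $1+o(1)$, which affects none of our estimates. When $t\le\kappa d^{2/3}$, we write
$$I=(d^{2/3}-t/\kappa)^{3/2}=\pi\sigma(n/k)^2.$$

### 3.1 δ-disc graph matching

**Theorem 1.** *Fix $\eta>0$. Let $0\le k\le n/2$, $d\to\infty$ and $d\le(1-\eta)d_c$. With high probability:*

*(i) if $t\ge(1+\eta)\kappa d^{2/3}$, then $u=n\exp(-(\kappa+o(1))d^{2/3})$;*

*(ii) if $t\le(1-\eta)\kappa d^{2/3}$, then $u=n\exp(-(1+o(1))I)$.*

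The upper bounds use the following lemma. Its proof spends the surplus of $A$ on cutting a set into pieces of diameter about $n/k$.

**Lemma 7.** *Fix $\eta>0$. Let $k\ge n^{1/2+\eta}$, $d\to\infty$, $d=O(\ln^{3/2}n)$ and $t\le(1-\eta)\kappa d^{2/3}$. Put $\alpha=\min\{k/n,r^{-10}\}$. With high probability, there is an integer $J$ with*
$$0\le J\le e^{o(d)}\big(ne^{-I}+\sqrt n\,e^{-I/2}+e^{-I/4}\big)$$
*such that every $X\subseteq B$ satisfies $(1+\alpha/6)|X|-|\mathcal N(X)|\le2J$.*

*Proof.* With high probability, $A$ contains a Poisson sample of mean $n(1-\alpha/3)$, and $B$ is contained in one of mean $n(1-2\alpha/3)$. So it suffices to treat the Poisson model with $\alpha/3\le\varepsilon\le\alpha/2$.

Take a randomly shifted grid of spacing $s=10r/\varepsilon$. The expected number of grid squares within distance $r$ of a given point is at most $(1+2r/s)^2\le1+\varepsilon/2$. Hence
$$\tilde B(X)-(1+\varepsilon/2)|\mathcal N(X)|\le\mathbb E_{\rm shift}\sum_{\square}\big(\tilde B(X\cap\square)-A((X\cap\square)^r)\big).$$

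Fix a family of windows of side $3s$ such that the $r$-neighborhood in $\Lambda$ of any grid square, under any shift, lies in one of them. We can take $O(n)$ windows with $\beta=1$, $O(\sqrt n)$ with $\beta=1/2$, and four with $\beta=1/4$. Let $J$ count the points of $B$ in bad windows. The right side above is at most $2J$. Since $(1-\varepsilon)(1+\varepsilon/2)^2\le1$, we get $(1+\varepsilon/2)|X|-|\mathcal N(X)|\le2J$.

Each window has area $e^{o(d)}$. Outcomes in which it holds more than twice its expected number of points contribute only $\exp(-\Omega(r^{20}))$ to its expected count. By Lemma 5, it is bad with probability at most $e^{-\beta I+o(d)}$. Sum over the windows and apply Markov's inequality. ∎

**Proof of Theorem 1(i):** The hypotheses give $\xi\le n^{1/2-c}$, and hence $k+\sqrt n=O(n\xi^{-1-c})$ for some $c>0$. Fix $\theta>0$ small compared with $c$.

For the upper bound, delete points of $B$ until the imbalance is $k'=\lceil n\xi^{-1+\theta}\rceil$. Lemma 7 applies with $I=\Omega(d)$, so
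$$u\le k'+ne^{-\Omega(d)}\le2n\xi^{-1+\theta}.$$

For the lower bound, pass to the Poisson model with $\varepsilon=0$. This changes $u$ by $O(k+\sqrt n)$ in expectation. Take $\Theta(n\xi^{-2-2\theta})$ disjoint windows of side $\xi^{1+\theta}$; their number tends to infinity. By Lemma 6(a) and independence, with high probability a quarter of them contain a set of excess at least $\xi$. These sets have disjoint neighborhoods, so $u=\Omega(n\xi^{-1-2\theta})$. Let $\theta\to0$. ∎

**Proof of Theorem 1(ii):** Here $I=\Theta(d)$. The condition $d\le(1-\eta)d_c$ gives $I\le(1-\eta)\ln n$. Thus $d=O(\ln n)$ and $t=O(\ln^{2/3}n)$. Lemma 7 gives $u\le ne^{-I+o(d)}$.

For the lower bound, it suffices to find $ne^{-o(d)}$ disjoint squares that independently contain a set of positive excess, each with probability at least $e^{-I-o(d)}$. The expected number of successes then tends to infinity, and the number of successes is concentrated.

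If $n/k\le r^{11}$, then $I\sim d$. Enlarge $A$ to a Poisson sample of mean $(1+o(1))n$, and reduce $B$ to one of mean $n/3$. A square of side $3r$ has an isolated point of $B$ within distance 1 of its center with probability at least $e^{-(1+o(1))d}$.

If $n/k>r^{11}$, enlarge $A$ to a Poisson sample of mean $n+k$, and reduce $B$ to one of mean $n-2k$. This is the balanced Poisson model with each point of $B$ deleted with probability at most $3k/n$. Apply Lemma 6(b) to interior windows of side $s=n/k$. The expected number of deletions in a window is $O(s)$. It exceeds $\ell s/2$ with probability $e^{-\Omega(s)}$, which is negligible. So positive excess remains with probability at least $e^{-I-o(d)}$. ∎

### 3.2 Bottleneck distance

**Theorem 2.** *For any $k=k(n)$ with $0\le k\le n/2$, the ratio $\pi n(\delta^*)^2/d_c$ tends to 1 in probability.*

*Proof.* Fix a small $\eta>0$. For each $n$, at least one of the degrees $(1-\eta)d_c$ and $(1-\eta/2)d_c$ satisfies a hypothesis of Theorem 1, with a smaller fixed constant in place of $\eta$. At that degree, $u>0$ with high probability. This proves the lower bound.

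Now let $d=(1+\eta)d_c$, and fix $\theta>0$ small compared with $\eta$. If $k\ge n^{1/2+\theta}$, then $I^{2/3}\ge(\ln n)^{2/3}+cd^{2/3}$, so $I\ge\ln n+\Omega(d)$. Lemma 7 gives $J=0$, and hence $u=0$.

If $k<n^{1/2+\theta}$, then $d\ge(1+\eta/2)d_0$, so $\sigma(L)=\Omega(r)$. By monotonicity we may take $k=0$. Apply Lemma 5 to $Q=\Lambda$ and condition on $|A|=|B|=n$. This gives
$$\Pr[u>0]\le O(n)\exp\big(-\tfrac\pi4\sigma(L)^2+o(r^2)\big),\tag{5}$$
which tends to 0. ∎

Define $\delta_0$ by $\pi n\delta_0^2=d_0$, so that $\delta_0\sim\mathbb E\delta^*$ when $k=0$.

**Theorem 3.** *Let $k=0$. For every fixed $x>1$,*
$$\Pr[\delta^*>x\delta_0]=\exp\Big(-\big(\tfrac14+o(1)\big)(x^{4/3}-1)^{3/2}\Big(\frac{\ln n}{2\kappa}\Big)^{3/2}\Big).$$

*Proof.* At $\delta=x\delta_0$, we have $\pi\sigma(L)^2=(x^{4/3}-1)^{3/2}d_0$ and $\ln n=o(r^2)$. So the upper bound is (5).

For the lower bound, apply Lemma 6(b) to a corner window $Q$ of side $L/r^2$. Discard the outcomes in which $A(Q)$ or $B(Q)$ differs from its mean by more than $L$. These have probability $\exp(-\Omega(r^4))$. Given any remaining configuration in $Q$, the event $|A|=|B|=n$ has probability $\Omega(1/n)$, by Stirling's formula. Hence Hall's condition fails, given $|A|=|B|=n$, with probability at least $\exp(-\frac\pi4\sigma(L)^2-o(r^2))$. ∎

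### 3.3 Lévy-Prokhorov distance and the HK algorithm

**Corollary 1.** *Let $k=0$. For fixed $x\in(0,1)$ and $\delta=x\delta_0$, with high probability $u=n^{1-x^{4/3}/2+o(1)}$. With high probability, the Lévy-Prokhorov distance between the two empirical distributions is $(1+o(1))\delta_0$.*

*Proof.* The first statement is Theorem 1(i). The Lévy-Prokhorov distance is at most $\delta$ if and only if $u\le\delta n$ [8, Section 3.3]. For $x<1$ this fails, because $\delta n=n^{1/2+o(1)}$. For $x>1$ it holds by Theorem 2. ∎

The experiments in [8] suggest that the HK algorithm needs about $\sqrt n$ phases near $\delta^*$ when $k=0$. The expansion argument of Motwani [10] shows that it needs fewer above the threshold when the imbalance is polynomially larger than $\sqrt n$.

**Corollary 2.** *Fix $\eta>0$. If $n^{1/2+\eta}\le k\le n/2$ and $d\ge(1+\eta)d_c$, then with high probability the HK algorithm executes $\tilde O(n/k)$ phases, however ties are broken.*

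*Proof.* At $d=(1+\eta)d_c$, Lemma 7 holds with $J=0$ and $1/\alpha=\tilde O(n/k)$. So $|\mathcal N(X)|\ge(1+\alpha/6)|X|$ for all $X\subseteq B$, and this persists for larger $d$. An alternating search from a free point of $B$ grows by this factor every two steps until it reaches a free point of $A$. Thus shortest augmenting paths have length $O(\alpha^{-1}\ln n)$. Their length increases in every phase [5]. ∎

## 4 Conclusion

For planar random δ-disc graphs of large degree, we showed that the effective radius $\sigma(s)$ governs the size of a maximum matching, the threshold for saturating the smaller side, and the upper tail of the bottleneck distance. Our results determine exponents to first order. They do not give the value of $\kappa$, and they do not address the number of HK phases for $k=0$. Theorem 1 also excludes the range $\ln(n/k)\sim\kappa d^{2/3}$. How does the number of free vertices pass from one formula to the other in that range?

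## References

[1] K. Binder. Random-field induced interface widths in Ising systems. *Z. Phys. B*, 50, 1983.

[2] C. Borell. The Brunn-Minkowski inequality in Gauss space. *Invent. Math.*, 30, 1975.

[3] X. Cheng, F. Otto, M. Palmieri, and A. Wachtel. A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680, 2026.

[4] J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.*, 172, 2023.

[5] J. Hopcroft and R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput.*, 2, 1973.

[6] R. Karp and M. Sipser. Maximum matchings in sparse random graphs. In *FOCS*, 1981.

[7] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I, II. *Z. Wahrsch. Verw. Gebiete*, 32, 1975, and 34, 1976.

[8] N. Lahn, S. Raghvendra, and J. Ye. A faster maximum cardinality matching algorithm with applications in machine learning. In *NeurIPS*, 2021.

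[9] T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9, 1989.

[10] R. Motwani. Average-case analysis of algorithms for matchings and related problems. *J. ACM*, 41, 1994.

[11] F. Otto, M. Palmieri, and C. Wagner. On minimizing curves in a Brownian potential. arXiv:2503.12471, 2025.

[12] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, second edition, 2021.

## A The coupling and proof of Lemma 1

**The coupling:** Tile $Q$ by equal square *blocks* of side between $h$ and $2h$. List them so that consecutive blocks share a side. By [7], a unit-rate Poisson process $P$ and a Brownian motion $\mathsf B$ can be coupled so that, for $T\ge2$,
$$\Pr\Big[\sup_{x\le T}|P(x)-x-\mathsf B(x)|>C\ln T+y\Big]\le Ce^{-cy}.$$
Apply this independently to the block counts of $A$ and of $B$ along the list. The difference of the rescaled Brownian increments defines the block totals of $\omega W$, where $\omega^2=\frac12(1+\frac1{1-\varepsilon})=1+o(1)$. Complete the point sets and the white noise from their conditional laws.

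Outside an event of probability $\exp(-\Omega(r^{2.1}))$, we have $|\nu-\omega W|\le r^{2.1}$ on every initial segment of the list. Let $\Pi$ denote averaging over blocks. Let $w=1_S-c_0$, where $0\le c_0\le1$ and $S$ has perimeter $p$ relative to $Q$. The absolute differences of $\Pi w$ between adjacent blocks sum to $O(p/h)$. So summation by parts gives
$$|(\nu-\omega W)(\Pi w)|=O(r^{0.6}p+r^{2.1}).\tag{6}$$

**Proof of Lemma 1:** Here $\omega=1$. Typically, every triangle $T\subseteq Q$ satisfies
$$\big|A(T)-|T|\big|+\big|B(T)-|T|\big|\le\ell(h+\operatorname{diam}T).\tag{7}$$
To see this, round the vertices to a grid of mesh about 1. Apply Bernstein's inequality to each rounded triangle and to the 2-neighborhood of its boundary.

There are $O(\|\gamma\|_h/h)$ incidences between edges of $\gamma$ and blocks. On a block met by no edge, $1_S-\Pi1_S$ vanishes. On a block met by $j$ edges, it is a combination of $O(j)$ indicators of triangles in the block, with bounded coefficients. By (P1) and (7), $|(\nu-W)(1_S-\Pi1_S)|=O(\ell)\|\gamma\|_h$. Together with (6), this gives $|\nu(S)-W(S)|=o(r)\|\gamma\|_h$.

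A point of $(S^r\cap Q)\setminus S$ is within distance $r$ of some edge $e$ of $\gamma$, on the side facing away from $S$. So it lies in a rectangle of size $r\times(|e|+2r)$ along $e$. By (7), these rectangles contain at most $(1+o(1))r\|\gamma\|_h$ points of $A$ in total. Since
$$B(S)-A(S^r\cap Q)=\nu(S)-A((S^r\cap Q)\setminus S),$$
the first statement follows. The second is symmetric. ∎

## B Proof of Lemma 2

We use a Peierls-type decomposition into contours. Small contours are excluded by a direct count, and a large contour yields the required cut.

Let $g$ be a function on $Q$. If $Q=\Lambda$, write $[g]$ for $g$ minus its mean. If $Q\ne\Lambda$ and $g$ is constant near the non-outer sides, write $[g]$ for $g$ minus that constant.

**Contours:** Tile $Q$ by closed square *cells* of side $\tau\in[r^{0.9},2r^{0.9}]$, and put $r'=r-5\tau$. Suppose that $X$ witnesses that $Q$ is bad. Let $S_1$ be the union of the cells meeting $X$. Let $S_2$ be the union of the cells within distance $r'$ of $S_1$, and let $S_0$ be the union of the remaining cells. Then $S_2\subseteq X^r$, and $S_2$ does not touch a non-outer side. Thus $\tilde B(S_1)>A(S_2)$.

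Let $\Gamma$ be a connected component of the union of the cells that are in $S_2$ but not in $S_1$. Since $Q$ is unicoherent, each component of $Q\setminus\Gamma$ has connected relative boundary. This boundary lies entirely in $S_1$ or entirely in $S_0$. Label the component 1 or 0 accordingly. Components with different labels are at distance at least $r'$.

A *contour* is any connected union of cells that avoids the non-outer sides, together with a labeling of its complementary components that has this separation property. There are at most $s^2e^{O(m)}$ contours with $m$ cells. Let $g_\Gamma$ be the indicator of the components labeled 1.

The functions $1_{S_1}$ and $\sum_\Gamma g_\Gamma$ have the same jumps, so they differ by a constant. Hence $\nu(S_1)=\sum_\Gamma\nu([g_\Gamma])$, where for $Q=\Lambda$ we use $\nu(\Lambda)=0$. Also $\tilde B(S_1)-A(S_2)=\nu(S_1)-\sum_\Gamma A(\Gamma)$. So some contour satisfies
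$$\nu([g_\Gamma])>A(\Gamma).\tag{8}$$
Write $V=m\tau^2$ for the area of a contour.

**Small contours:** Let $V\le r^{3.5}$. Then $m\le r^{1.7}$, so there are $e^{o(r^2)}$ such contours, each of diameter $O(r^{2.6})$. All components of $Q\setminus\Gamma$ except one lie in the bounding rectangle of $\Gamma$. Let $U$ be the union of the components whose label differs from that of the exceptional one, and let $U'=U\cup\Gamma$. Depending on that label, (8) reads
$$\tilde B(U)>A(U')\qquad\text{or}\qquad A(U)>\tilde B(U').$$
Either inequality requires $U\ne\emptyset$.

Up to a null set, $U'$ contains $U^{r'}\cap Q$. It touches at most two sides of $Q$, and these are outer and adjacent. Reflect in the touched sides and apply the Brunn-Minkowski inequality. This gives
$$\sqrt{|U'|}-\sqrt{|U|}\ge\sqrt{\beta\pi}\,r'.$$
The Chernoff bound with parameter $\frac12\ln(|U'|/|U|)$ shows that (8) has probability at most
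$$\exp\big(-(\sqrt{|U'|}-\sqrt{|U|})^2+o(1)\big).$$
The $o(1)$ accounts for the weights in $\tilde B$, since $\varepsilon\le r^{-10}$ and $|U'|=O(r^{5.2})$. So the probability that any small contour satisfies (8) is at most $\exp(-(1-o(1))\beta\pi r^2)$.

**Large contours:** Let $V>r^{3.5}$. We first assign a polygonal set to each contour, without looking at the points. Let $H$ be a regular polygon with $\lceil r^{0.1}\rceil$ vertices inscribed in the unit circle. For $0<x<r'$, consider the set
$$S=(\{g_\Gamma=1\}+xH)\cap Q.$$
It exceeds $\{g_\Gamma=1\}$ only within $\Gamma$. By the coarea formula, we can fix $x$ so that its relative perimeter is $p\le(1+o(1))V/r$.

The relative boundary of $S$ lies on the boundaries of the $O(m)$ convex polygons $C+xH$, where $C$ is a cell labeled 1 that touches $\Gamma$. Each of these polygons has $O(r^{0.1})$ edges and meets $O(r^{0.2})$ others. So the relative boundary has $O(mr^{0.4})=o(V/r)$ edges. It splits into simple cuts $\gamma_i$ such that
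$$w:=[1_S]=\sum_iv_{\gamma_i},\qquad\sum_i\|\gamma_i\|\le(1+o(1))V/r.\tag{9}$$

Now write
$$\nu([g_\Gamma])=\nu([g_\Gamma]-\Pi w)+(\nu-\omega W)(\Pi w)+\omega W(\Pi w-w)+\omega W(w).$$
The second term is $o(V)$ by (6). The functions in the first and third terms are bounded by 2. By the Poincaré inequality on blocks, their $L^1$ norms are $O(V+hp)=O(r^{0.5}V)$. By Bernstein's inequality and the Gaussian tail bound, each of these two terms exceeds $r^{-0.1}V$ in absolute value with probability $\exp(-\Omega(r^{-0.7}V))$. The same holds for $A(\Gamma)-V$.

There are only $s^2\exp(O(r^{-1.8}V))$ contours of area $V$. So, outside an event of probability $\exp(-\Omega(r^{2.1}))$, all these bounds hold for every large contour. Then (8) implies $W(w)\ge(1-o(1))V$. By (9), one of the cuts satisfies $W(v_{\gamma_i})\ge(1-o(1))r\|\gamma_i\|$. ∎
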